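\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of convergence and uniqueness for\\
Markov chain estimation from aggregate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mascherpa, Ringh, Taghvaei and Karlsson estimate a Markov chain from aggregate data by solving a convex inverse optimal transport problem. They prove that an iterative scheme converges to an optimal solution, and they characterize when that solution is unique. We give a short, self-contained proof of both results, under the original hypotheses, from one weak duality inequality. Along the iterates the inequality telescopes, which gives convergence and an $O(1/K)$ objective gap. The geometric mean of the computed scalings closes the duality gap, and the case of equality then gives the uniqueness criterion. We use no convergence theorem for proximal or alternating minimization methods, and no duality theorem.
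\end{abstract}

\section{Introduction}

Suppose that the members of a population move between finitely many states, and that we can count the occupants of each state but cannot follow any individual. To estimate the transition probabilities from such counts, Mascherpa, Ringh, Taghvaei and Karlsson \cite{MRTK} look for transport plans that match the observations and are close, in relative entropy, to a common prior. Their analysis has two main results. Updating the plans and the prior in turn converges to an optimal solution \cite[Proposition~3]{MRTK}. This solution is unique exactly when a linear system built from the optimal dual variables has only the trivial solution \cite[Proposition~2]{MRTK}.

In \cite{MRTK}, convergence is deduced from Teboulle's theorem on entropic proximal methods \cite[Theorem~4.3]{Teboulle}. Uniqueness is treated separately, by minimizing the Lagrangian and applying Slater's condition. A related problem is analyzed along the same lines in \cite{MMKK}.

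After normalization, the optimization problem of \cite{MRTK} is the one that defines unique information in \cite{BROJA}. In that setting the same iteration was studied by Banerjee, Rauh and Mont\'ufar \cite[Theorem~1]{BRM}, who obtain convergence from the alternating minimization theorem of Csisz\'ar and Tusn\'ady \cite{CT}, \cite[Corollary~5.1]{CS}. This is the closest and the simplest earlier proof that we know. Strong duality for a conic formulation is proved in \cite{MTV}, and uniqueness of the optimizer is studied in \cite{RSJ}.

Our approach rests on one observation: each step of the iteration multiplies the prior by the constraint function of the dual problem. Weak duality is therefore already a descent inequality. Moreover, the prior stays bounded, so the dual constraints hold on average, and this proves strong duality. A single argument thus covers both results.

The individual devices are classical. Lemma~\ref{lem:dual} is a form of the basic inequality of geometric programming \cite{DPZ}, and Lemma~\ref{lem:scaling} is the scaling form of an entropic transport plan \cite{Csiszar75,PC}. The passage from a telescoping inequality to convergence of the iterates goes back to \cite{Arimoto,Csiszar74,CT}. Iterates are averaged in a similar way for the exponential multiplier method \cite{TB} and in the multiplicative weights proof of the minimax theorem \cite{FS}. Our contribution is the shorter proof obtained by combining them, and we prove each of them in the form needed.

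Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:problem} states the problem and the duality inequality. Convergence is proved in Section~\ref{sec:convergence} and the uniqueness criterion in Section~\ref{sec:uniqueness}. Section~\ref{sec:comparison} compares the argument with the earlier ones, and Section~\ref{sec:conclusions} concludes.

\section{Background}
\label{sec:background}

\subsection{Notation}

Write $[m]=\{1,\dots,m\}$, and let $\one$ be the all-ones vector. An \emph{array} is a family $M=(M_t)_{t\in[T]}$ of nonnegative $n\times n$ matrices, and its \emph{aggregate} is $\bar M=\sum_t M_t$. Products $\odot$ and $\prod$, quotients, powers, logarithms and inequalities are entrywise. For a matrix $Y$ and an array $W$, the array $Y\odot W:=(Y\odot W_t)_t$ has aggregate $Y\odot\bar W$. The pairing $\langle\cdot,\cdot\rangle$ sums over all indices, except that entries with $p=0$ are omitted from $\langle p,\log q\rangle$.

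\subsection{The Kullback--Leibler functional}

Let $p,q$ be nonnegative matrices or arrays with $q>0$ wherever $p>0$, and set $\D(p|q)=\langle p,\log(p/q)\rangle$. If $p$ and $q$ have the same total mass, then
\begin{equation}\label{eq:gibbs}
\D(p|q)\ \ge\ \|\sqrt p-\sqrt q\,\|_2^2\ \ge\ 0 .
\end{equation}
Indeed, $\log x\le x-1$ at $x=\sqrt{q/p}$ gives $p\log(p/q)\ge 2p-2\sqrt{pq}$ in each entry, and \eqref{eq:gibbs} follows by summing.

\section{Problem formulation and weak duality}
\label{sec:problem}

The data are pairs $\mu_t,\nu_t\in\R^n_+$ with $\one^\top\mu_t=\one^\top\nu_t=s_t>0$, for $t\in[T]$. Let $\Pi$ be the set of arrays with $M_t\one=\mu_t$ and $M_t^\top\one=\nu_t$ for all $t$. The problem studied in \cite{MRTK} is
\begin{equation}\label{eq:primal}
F^*=\min_{M\in\Pi}F(M),\qquad F(M):=\sum_{t=1}^T\D(M_t|\bar M),
\end{equation}
and the estimated transition matrix is $A=\diag(\bar M\one)^{-1}\bar M$.

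The function $F(M)=\langle M,\log M\rangle-\langle\bar M,\log\bar M\rangle$ is continuous. The set $\Pi$ is compact and convex, and it contains the array $M^0_t:=\mu_t\nu_t^\top/s_t$. Every $M\in\Pi$ has total mass $S:=\sum_ts_t$ and vanishes outside
\[
E:=\{(t,i,j):\mu_t(i)\nu_t(j)>0\},
\]
which is the support of $M^0$. The following hypothesis of \cite{MRTK} is in force throughout. It holds automatically when all marginals are positive.

\begin{assumption}\label{as:support}
Each pair $(i,j)$ satisfies $(t,i,j)\in E$ for at least one $t$.
\end{assumption}

\subsection{Scalings and the dual problem}

\begin{definition}
A \emph{scaling} is an array $W$ that vanishes outside $E$ and satisfies $W_t(i,j)=\exp(\lambda_t(i)+\rho_t(j))$ on $E$, for some $\lambda_t,\rho_t\in\R^n$. Its \emph{value} is
\[
J(W):=\sum_{t=1}^T(\lambda_t^\top\mu_t+\rho_t^\top\nu_t).
\]
\end{definition}

Every scaling has $\bar W>0$, by Assumption~\ref{as:support}. The marginal constraints give
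\begin{equation}\label{eq:value}
J(W)=\langle M,\log W\rangle\qquad\text{for every }M\in\Pi,
\end{equation}
so the value depends only on $W$. The dual problem is
\begin{equation}\label{eq:dual}
\sup\,\{J(W): W\text{ is a scaling and }\bar W\le 1\}.
\end{equation}
For positive marginals, this is exactly the dual problem of \cite{MRTK}.

\subsection{The duality inequality}

The next lemma holds for all scalings, including those that violate the dual constraints.

\begin{lemma}\label{lem:dual}
For every $M\in\Pi$ and every scaling $W$,
\begin{equation}\label{eq:main}
J(W)\le F(M)+\langle\bar M,\log\bar W\rangle,
\end{equation}
with equality if and only if $M=(\bar M/\bar W)\odot W$.
\end{lemma}

\begin{proof}
The array $N=(\bar M/\bar W)\odot W$ is positive wherever $M$ is, and $\bar N=\bar M$. By \eqref{eq:value},
\[
\D(M|N)=F(M)+\langle\bar M,\log\bar W\rangle-J(W).
\]
Now apply \eqref{eq:gibbs}.
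\end{proof}

\section{Numerical method and convergence analysis}
\label{sec:convergence}

Algorithm~\ref{alg} is the scheme of \cite{MRTK}, run without a stopping tolerance. The minimization in it splits into $T$ entropic transport problems.

\begin{algorithm}
\caption{The iteration of \cite{MRTK} for problem \eqref{eq:primal}}
\label{alg}
\begin{algorithmic}
\State $X^0\gets\sum_t\mu_t\nu_t^\top/s_t$
\For{$k=0,1,2,\dots$}
\State $M^{k+1}\gets\arg\min_{M\in\Pi}\sum_t\D(M_t|X^k)$
\State $X^{k+1}\gets\sum_tM_t^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scaling}
If $X>0$, then $G(M)=\sum_t\D(M_t|X)$ has a unique minimizer on $\Pi$, and it equals $X\odot W$ for a scaling $W$.
\end{lemma}

\begin{proof}
As $G$ is continuous and strictly convex, it has a unique minimizer $P$. If $P$ had a zero in $E$, then replacing $P$ by $(1-\varepsilon)P+\varepsilon M^0$ would change $G$ by $a\varepsilon\log\varepsilon+O(\varepsilon)$ with $a>0$, which is negative for small $\varepsilon$. Hence $P>0$ on $E$. The gradient of $G$ in the variables indexed by $E$ is therefore, at $P$, a linear combination of the normals to the marginal constraints. Its entries are $1+\log(P_t(i,j)/X(i,j))$, so $\log(P_t(i,j)/X(i,j))$ has the form $\lambda_t(i)+\rho_t(j)$ on $E$.
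\end{proof}

Since $X^0>0$, it follows by induction that the iteration is well defined, and that there are scalings $W^k$ with
\begin{equation}\label{eq:step}
M^{k+1}=X^k\odot W^k,\qquad X^{k+1}=X^k\odot\bar W^k>0 .
\end{equation}

\begin{proposition}[Convergence]\label{prop:convergence}
Under Assumption~\ref{as:support}, there is an optimal solution $M^*$ of \eqref{eq:primal} such that $X^k\to\bar M^*$ and $M^k\to M^*$. Moreover,
\[
F(M^K)-F^*\le\D(\bar M^*|X^0)/K\qquad\text{for all }K\ge1 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:step}, we have $\bar W^k=X^{k+1}/X^k$, and the pair $(M^{k+1},W^k)$ gives equality in \eqref{eq:main}. Thus
\begin{equation}\label{eq:lower}
J(W^k)=F(M^{k+1})+\D(X^{k+1}|X^k)\ge F(M^{k+1}).
\end{equation}
For any $M\in\Pi$, inequality \eqref{eq:main} with $W=W^k$ now yields
\begin{equation}\label{eq:descent}
F(M^{k+1})-F(M)\le\D(\bar M|X^k)-\D(\bar M|X^{k+1}).
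\end{equation}
The choice $M=M^k$ shows that $F(M^k)$ is nonincreasing. Summing \eqref{eq:descent} over $k<K$ therefore gives
\begin{equation}\label{eq:rate}
F(M^K)-F(M)\le\D(\bar M|X^0)/K,\qquad M\in\Pi .
\end{equation}

Let $M^*\in\Pi$ be the limit of a subsequence of $(M^k)$. It is optimal by \eqref{eq:rate} and the continuity of $F$, and \eqref{eq:rate} with $M=M^*$ is the stated rate. By \eqref{eq:descent}, the sequence $\D(\bar M^*|X^k)$ is nonincreasing. It tends to zero along the subsequence, hence it tends to zero, and $X^k\to\bar M^*$ by \eqref{eq:gibbs}.

Finally, \eqref{eq:value}, \eqref{eq:step} and \eqref{eq:lower} give
\begin{align*}
\D(M^*|M^{k+1})&=\D(\bar M^*|X^k)+F^*-J(W^k)\\
&\le\D(\bar M^*|X^k),
\end{align*}
so $M^k\to M^*$ as well.
\end{proof}

The row sums $X^k\one=\sum_t\mu_t>0$ do not depend on $k$, so the estimated transition matrices also converge.

\begin{remark}\label{rem:inexact}
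The argument also allows inexact steps. Let \eqref{eq:step} hold with arbitrary scalings $W^k$ such that $M^{k+1}$ has mass $S$, as it does after any positive number of Sinkhorn sweeps. Let $P^k\in\Pi$ be the exact minimizer for the prior $X^k$, and suppose that the errors $\eta_k:=\D(P^k|M^{k+1})$ are summable. By \eqref{eq:value},
\[
J(W^k)=F(P^k)+\D(\bar P^k|X^k)-\eta_k,
\]
so \eqref{eq:descent} holds with $F(P^k)-\eta_k$ in place of $F(M^{k+1})$. Summing it for an optimal $M$ gives $F(P^k)\to F^*$, while $P^k-M^{k+1}\to0$ by \eqref{eq:gibbs}. Any cluster point $M^*$ of $(M^k)$ is thus optimal. The sequence $\D(\bar M^*|X^k)+\sum_{\ell\ge k}\eta_\ell$ is then nonincreasing and tends to zero along a subsequence, so $X^k\to\bar M^*$.
\end{remark}

\section{Strong duality and uniqueness}
\label{sec:uniqueness}

\subsection{Strong duality}

The scalings $W^k$ of Algorithm~\ref{alg} need not be dual feasible. However, the product of their aggregates over $k<K$ is $X^K/X^0$, whose entries are at most $c:=S/\min_{i,j}X^0(i,j)$. This is enough to close the duality gap.

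\begin{lemma}\label{lem:gap}
The value of the dual problem \eqref{eq:dual} is $F^*$.
\end{lemma}

\begin{proof}
The value is at most $F^*$ by \eqref{eq:main}. Conversely, the geometric mean $V=\prod_{k<K}(W^k)^{1/K}$ is a scaling, and $J(V)=\frac1K\sum_{k<K}J(W^k)\ge F^*$ by \eqref{eq:lower}. By the inequality of arithmetic and geometric means,
\[
\frac{\bar V}{c^{1/K}}
\le\sum_{t}\prod_{k<K}\Big(\frac{W^k_t}{\bar W^k}\Big)^{1/K}
\le\frac1K\sum_{k<K}\sum_{t}\frac{W^k_t}{\bar W^k}=1 .
\]
Thus $c^{-1/K}V$ is dual feasible, with value at least $F^*-(S\log c)/K$. Let $K\to\infty$.
\end{proof}

For positive marginals the supremum is attained. Indeed, dual feasibility gives $\log W\le0$, and $J(W)=\langle M^0,\log W\rangle$ with $M^0>0$. Along a maximizing sequence, $\log W$ therefore stays in a bounded part of a fixed linear subspace, and any cluster point gives a maximizer.

\subsection{Uniqueness}

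The criterion of \cite{MRTK} now follows from the case of equality in Lemma~\ref{lem:dual}.

\begin{proposition}[Uniqueness]\label{prop:uniqueness}
Suppose that $\mu_t,\nu_t>0$ for all $t$. Let $M^*$ be optimal for \eqref{eq:primal}, and let $(\lambda_t,\rho_t)_t$ be any optimal dual variables. Put $u_t=\exp(\lambda_t)$, $v_t=\exp(\rho_t)$ and $\I=\{(i,j):\sum_tu_t(i)v_t(j)<1\}$. Then $M^*$ is the only optimal solution if and only if no nonzero $Z\in\R^{n\times n}$ satisfies
\begin{subequations}\label{eq:system}
\begin{align}
(Z\odot u_tv_t^\top)\one&=0,&&t\in[T],\label{eq:rows}\\
(Z\odot u_tv_t^\top)^\top\one&=0,&&t\in[T],\label{eq:cols}\\
Z(i,j)&=0&&\text{if }(i,j)\in\I,\\
Z(i,j)&\ge0&&\text{if }\bar M^*(i,j)=0 .
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
Let $W_t=u_tv_t^\top$. By Lemmas~\ref{lem:dual} and~\ref{lem:gap}, every $M\in\Pi$ satisfies
\[
F^*=J(W)\le F(M)+\langle\bar M,\log\bar W\rangle\le F(M).
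\]
So $M$ is optimal exactly when both inequalities are equalities. Since $\bar W=1$ outside $\I$, this means that $\bar M=0$ on $\I$ and $M=\bar M\odot W$. Hence $Y\mapsto Y\odot W$ is a bijection, with inverse $M\mapsto\bar M$, from
\[
\mathcal Y=\{Y\ge0:\ Y=0\text{ on }\I,\ \ Y\odot W\in\Pi\}
\]
onto the set of optimal solutions. If $Y\in\mathcal Y$ differs from $\bar M^*$, then $Z=Y-\bar M^*$ is a nonzero solution of \eqref{eq:system}. Conversely, if $Z\ne0$ solves \eqref{eq:system}, then $\bar M^*+\varepsilon Z$ is a second point of $\mathcal Y$ for small $\varepsilon>0$.
\end{proof}

\begin{remark}
The span condition in \cite[Corollary~1]{MRTK} follows as it does there. Equations \eqref{eq:rows} and \eqref{eq:cols} say that $Zv_t=0$ and $Z^\top u_t=0$, which forces $Z=0$ if either family spans $\R^n$. If neither does and $\bar M^*>0$, then $\I$ is empty, and $Z=ab^\top$ solves \eqref{eq:system} for nonzero $a$ and $b$ orthogonal to all $u_t$ and all $v_t$, respectively. This perturbation also appears in \cite[Theorem~3.6]{RSJ}.
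\end{remark}

\section{Comparison with earlier proofs}
\label{sec:comparison}

The convergence proof in \cite{MRTK} eliminates the plans to obtain a function of the aggregate alone. It needs this function to be closed, convex and proper, and to have a minimizer. It then identifies the iteration as a proximal method and leaves the convergence itself to \cite{Teboulle}. None of these steps occurs above, and the convexity of $F$ is never invoked.

The theorem cited in \cite{BRM} rests on two inequalities: the three-point property for the update of the plans, and the four-point property for the update of the prior. Together they give \eqref{eq:descent}, so neither that inequality nor the way we conclude from it is new. If their proof is specialized by hand to this problem, our saving on convergence alone is modest: one application of Lemma~\ref{lem:dual} replaces the two properties.

The larger saving comes from the scope of Lemma~\ref{lem:dual}. The three-point property concerns exact projections, whereas the lemma holds for every scaling. It therefore covers the inexact steps of Remark~\ref{rem:inexact} and the dual optimal scalings too, and uniqueness needs no separate theory. The Lagrangian, its minimization in three cases \cite[Lemma~2]{MRTK}, and the separation theorem behind Slater's condition are replaced by the case of equality in \eqref{eq:main} and the single display in Lemma~\ref{lem:gap}.

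\section{Conclusions}
\label{sec:conclusions}

We have derived the convergence theorem and the uniqueness criterion of \cite{MRTK}, together with strong duality, from inequality \eqref{eq:main} and the recursion $X^{k+1}=X^k\odot\bar W^k$. The experiments in \cite{MRTK} use one Sinkhorn sweep per iteration. Remark~\ref{rem:inexact} covers that variant whenever its errors are summable, but we have not shown that they always are.

\end{document}
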